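# The length of the forward PCA for max-stable distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The forward PCA of Schlather and Reinbott adds one optimal principal vector at a time. Over the real numbers such a procedure is complete after $d$ steps. Over the max-times semiring the dimension gives no such bound, since already $[0,\infty)^3$ has subsemimodules of arbitrarily large rank. We ask how many steps a $d$-variate max-stable distribution can require. If ties are broken by a rule of Gram–Schmidt type, the reconstruction is exact after at most $2^d-1$ steps, and this number is attained for every $d$. The rule holds automatically for spectral measures with full support, but cannot be dropped in general. Approximate reconstruction can be exponentially slow as well. For standard margins and every fixed $\varepsilon\in(0,1)$, explaining the fraction $\varepsilon$ of the variation takes $2^{\Theta(d)}$ steps in the worst case, whereas the exhaustive PCA explains everything with $d$ vectors. The lower bound uses tree codes.

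## 1 Introduction

Classic principal components can be computed one after the other without any loss, and $d$ of them reconstruct a $d$-variate vector. The usual stopping rule relies on this: components are added until a prescribed share of the variance is explained.

For multivariate extremes, Cooley and Thibaud (2019) and Drees and Sabourin (2021) keep these properties by working in a vector space; see Cooley et al. (2026) for a review. Schlather and Reinbott (2021) instead replace sums by maxima, which preserves max-stability. They distinguish an *exhaustive* PCA, which optimizes $p$ vectors jointly, from a *forward* PCA, which keeps the vectors already found. Reinbott and Janßen (2026) develop a jointly optimized version with a max-linear encoder.

Schlather and Reinbott (2021, Section 3.3) show by a bivariate example that the two variants can differ. Their Appendix A.1 shows that subsemimodules of $[0,\infty)^3$ have unbounded rank. Together, these observations raise a question that seems not to have been asked: *does the forward PCA come to an end, and how many vectors does it need?* The question has no counterpart for sequential methods in a vector space, which end after $d$ steps even when they are suboptimal, as in Fries et al. (2026).

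The closest earlier work concerns other greedy procedures. Karaev and Miettinen (2019) give heuristics for max-times matrix factorization, and Belohlavek and Vychodil (2010) factorize Boolean matrices greedily from below. Greedy vector quantization converges at a polynomial rate (El Nmeir et al., 2022), but never ends for a continuous distribution.

We show that the forward PCA does end, and that its maximal length is exactly $2^d-1$ (Theorems 3.2 and 3.3). The main result is Theorem 3.5: for $p\ge d$, the first $p$ forward vectors may explain only $O(\sqrt{d\log p})$ of the total variation $d$. Section 2 fixes the setting, and Section 3 contains the results. The distribution behind Theorem 3.5 is constructed in Section 4. The required facts on tree codes are proved in the appendix.

## 2 Foundations

We first recall the criterion that the PCA minimizes (Subsection 2.1). Then we introduce the distributions used for the lower bounds (Subsection 2.2).

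### 2.1 Spans and runs

Vectors lie in $[0,\infty)^d$, the symbol $\vee$ denotes the componentwise maximum, and $\|\cdot\|$ is the $\ell_1$-norm. Put $[d]=\{1,\dots,d\}$. The span of $b^1,\dots,b^p$ is $\{\bigvee_j\lambda_jb^j:\lambda_j\ge0\}$, and the empty span is $\{0\}$. For a span $V$, let $V\vee b$ be the span of $V$ and $b$, and let
$$f_V(u)=\min_{\xi\in V}\|u-\xi\| .$$
Since $0\in V$, only points with $\|\xi\|\le2\|u\|$ matter, so the minimum is attained. The function $f_V$ is continuous and homogeneous, and it vanishes exactly on $V$. If $\|b'\|\ge1$ and $\lambda\ge0$, then
$$f_{V\vee b'}(u)\le f_{V\vee b}(u)+4\|u\|\,\|\lambda b-b'\| .\tag{1}$$
This is trivial if $\|\lambda b-b'\|\ge1/2$. Otherwise $\|\lambda b\|\ge1/2$, so $\lambda b$ has a coefficient of at most $4\|u\|$ in a best approximation, and we replace it by $b'$.

Let $X$ be max-stable with 1-Fréchet margins and spectral measure $S$ on the unit simplex, that is,
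$$-\log\mathbb P(X\le y)=\int\bigvee_i\frac{u_i}{y_i}\,S(du).$$
The margins are *standard* if $\int u_i\,S(du)=1$ for all $i$. All integrands below are homogeneous, so atoms may also be placed off the simplex. By Schlather and Reinbott (2021, Section 4), the variation of $X$ is $\int\|u\|\,S(du)$, and the unrestricted PCA minimizes
$$\mathcal E(V)=\int f_V(u)\,S(du).$$
Any other Fréchet index $\alpha$ reduces to this case by the semiring automorphism $t\mapsto t^\alpha$.

**Definition 2.1.** Let $V_0=\{0\}$. As long as $\mathcal E(V_{p-1})>0$, choose $b^p$ minimizing $b\mapsto\mathcal E(V_{p-1}\vee b)$ and put $V_p=V_{p-1}\vee b^p$. The sequence $b^1,b^2,\dots$ is a *run* of the forward PCA, and the number of its terms is its *length*. The *explained variation* is
$$G_p=\int\|u\|\,S(du)-\mathcal E(V_p),$$
continued as a constant after the end of the run.

For finitely many atoms this is the unrestricted forward PCA of Schlather and Reinbott (2021, Definition 3.2). For general $S$ we apply the same criterion directly.

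A minimizer exists, by (1) and compactness of the simplex. Moreover, $b^p\notin V_{p-1}$. Indeed, some $u\in\operatorname{supp}S$ lies outside $V_{p-1}$, and adding $u$ strictly decreases the distance in a neighbourhood of $u$.

With standard margins the total variation is $d$. The unit vectors show that the exhaustive PCA with $p\le d$ vectors explains at least $p$.

### 2.2 Set models

**Definition 2.2.** Let $I$ be a random subset of $[d]$ with $a_i:=1/\mathbb P(i\in I)<\infty$. The *set model* of $I$ is the max-stable distribution whose spectral measure is the law of $a1_I$. Here and below, products of vectors are componentwise.

Set models are max-linear and have standard margins. Up to marginal scaling, they are the Tawn–Molchanov distributions of Strokorb and Schlather (2015). For $B\subset[d]$ put
$$a(B)=\sum_{i\in B}a_i,\qquad g_I(B)=a(B\cap I)-a(B\setminus I).$$
Decomposing $\xi$ into level sets gives the *score* of $a\xi$,
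$$\|a1_I\|-\|a1_I-a\xi\|=\int_0^1g_I(\{\xi>t\})\,dt-\int_1^\infty a(\{\xi>t\})\,dt.\tag{2}$$
Thus $G_p$ is the expectation of the best score available in $V_p$.

## 3 The length of the forward PCA

### 3.1 Termination

The Gram–Schmidt procedure subtracts from a new vector its projection onto the earlier ones. Although differences do not exist here, there is a substitute. If $V$ is spanned by non-zero vectors $b^1,\dots,b^p$, its greatest element below $b$ is
$$\pi_V(b)=\bigvee_j\lambda_jb^j,\qquad \lambda_j=\min_{i\in\operatorname{supp}b^j}\frac{b_i}{b^j_i}.\tag{3}$$
This is the canonical projector of idempotent algebra (Cohen et al., 2004).

**Definition 3.1.** The *reduction* $b^\circ$ of $b$ with respect to $V$ is obtained by setting to zero all components in which $b$ and $\pi_V(b)$ agree. A run is *reduced* if $\operatorname{supp}b^j\not\subset\operatorname{supp}b^p$ whenever $j<p$.

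The vector $b^\circ$ is the least solution of $b^\circ\vee\pi_V(b)=b$, that is, a residuated difference in the sense of Baccelli et al. (1992).

**Theorem 3.2.** *Let $S$ be any spectral measure.*

1. *The reduction of an optimal vector is optimal. Using it in every step gives a reduced run.*
2. *Every reduced run has length at most $2^d-1$.*
3. *If the support of $S$ is the whole simplex, then every run is reduced.*

**Proof.** Let $V=V_{p-1}$ and let $b$ be optimal. Since $b=b^\circ\vee\pi_V(b)$, we have $V\vee b\subset V\vee b^\circ$, so $b^\circ$ is optimal too. For $j<p$, let $i\in\operatorname{supp}b^j$ attain the minimum in (3). Then $\pi_V(b)_i=b_i$, and hence $b^\circ_i=0$. This proves the first assertion.

The supports in a reduced run are distinct and non-empty, which proves the second.

For the third, the continuous functions $f_{V\vee b}\ge f_{V\vee b^\circ}$ have the same integral, so they agree everywhere. Hence $b^\circ=\xi\vee\lambda b$ for some $\xi\in V$ and $\lambda\ge0$. Here $\xi\le\pi_V(b)$, and $b^\circ\ne0$ because $b\notin V$. For $i\in\operatorname{supp}b^\circ$ we have $\xi_i<b_i=b_i^\circ$, which forces $\lambda=1$. Therefore $b=b^\circ$. ∎

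In particular, the forward PCA of a non-degenerate logistic or Hüsler–Reiss distribution ends after finitely many steps. All its principal vectors after the first have zero components.

### 3.2 Sharpness

**Theorem 3.3.** *For every $d$ there is a set model for which every run has length exactly $2^d-1$. The same holds for some spectral measure with standard margins and full support.*

**Proof.** List the non-empty subsets of $[d]$ as $I_1,\dots,I_N$ in order of non-increasing size. Let $w_n=\mathbb P(I=I_n)$ be proportional to $\eta^n$, where $0<\eta<1/(10Cd)$ and $C=8d+4$. Then $w_1\ge1/2$, so $1\le a_i\le2$. The atoms $u^n=a1_{I_n}$ satisfy $1\le\|u^n\|\le2d$. Let
$$S=(1-\omega)\sum_nw_n\delta_{u^n}+\omega S_0,\qquad0\le\omega\le\eta w_N,$$
where $S_0$ is any spectral measure with standard margins. We show by induction that $b^n$ is a multiple of $u^n$.

Let $V$ be the span of $u^1,\dots,u^{n-1}$. Take any $b$, and let $\xi\vee\lambda b$ with $\xi\in V$ be a best approximation of $u^n$, with error $r$. Every earlier set $I_m$ has an element outside $I_n$. Hence $u^n\notin V$, and all coefficients of $\xi$ are at most $r$. It follows that $\|\xi\|\le2dr$ and
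$$\|\lambda b-u^n\|\le(2d+1)r .$$
By (1), $f_{V\vee u^n}(u)\le f_{V\vee b}(u)+Cr\|u\|$ for all $u$. The earlier atoms have no error in either span, so
$$\mathcal E(V\vee b)-\mathcal E(V\vee u^n)\ge r\Big(\frac{w_n}2-2Cd\sum_{m>n}w_m-Cd\omega\Big)\ge rw_n\Big(\frac12-5Cd\eta\Big).$$
Thus an optimal $b$ has $r=0$, and then $\lambda b=u^n$. The last $d$ atoms span the whole orthant, so the run ends at step $N$. ∎

**Example 3.4.** A run that is not reduced can be infinite. Let $d=3$, $c=1/16$ and $t_n=2-2^{-n}$. For $n\ge1$ put $u^n=(x_n,y_n,c)$, where $(x_n,y_n)$ equals $(t_n,t_{n-1})$ for odd $n$ and $(t_{n-1},t_n)$ for even $n$. We claim that $u^1,u^2,\dots$ is a run for $S=\sum w_n\delta_{u^n}$ if the weights $w_n>0$ decrease fast enough.

Every $\xi$ in the span $V_n$ of $u^1,\dots,u^n$ satisfies
$$c\,\xi_1\le x_n\xi_3,\qquad c\,\xi_2\le y_n\xi_3,\tag{4}$$
so $u^{n+1}\notin V_n$. By (1), $u^1$ is optimal if $w_1\ge20\sum_{m>1}w_m$.

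Let $n\ge2$ be odd; for even $n$, exchange the first two components. Then $y_n=y_{n-1}$. For $m>n$, the ratios $r_m=x_m/y_m$ satisfy $r_{n-1}\le r_m\le r_n-3\cdot2^{-n-3}$. Hence $V_n$ contains
$$(y_m/y_n)u^{n-1}\vee(x_m/x_n)u^n=(x_m,\;y_m,\;c\,y_m/y_n),$$
and $f_{V_n}(u^m)\le c(y_m/y_n-1)\le2^{-n-3}$.

By (4), a sufficiently accurate approximation of $u^n$ in $V_{n-1}\vee b$ must take its first component from $b$. So there is $\rho_n>0$ such that $f_{V_{n-1}\vee b}(u^n)<\rho_n$ implies $b_1\ge rb_2$, where $r=r_n-2^{-n-3}\in[1,2]$. Take such a $b$, any $\xi\in V_{n-1}\vee b$, and $m>n$.

- If $\xi_2$ comes from $b$, then $\xi_1\ge r\xi_2$. This gives $\|u^m-\xi\|\ge(ry_m-x_m)/2\ge2^{-n-3}$.
- Otherwise $c\,\xi_2\le y_n\xi_3$. This gives $\|u^m-\xi\|\ge c(y_m/y_n-1)$.

So $b$ is no better than $u^n$ for any atom. The remaining vectors $b$ are no better in total, provided that $w_n\rho_n\ge\sum_{m>n}w_m$.

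### 3.3 Explaining a fixed fraction

In Theorem 3.3 the first vector already explains nearly everything. One might therefore hope that the usual stopping rule always ends a run early. It does not.

**Theorem 3.5.** *Let $2\le d\le p$. There is a $d$-variate set model for which every run satisfies*
$$G_p\le2^{25}\sqrt{d\log_2p}.$$

The proof is given in Section 4. A bound in the other direction follows from the standard averaging argument for greedy methods (Nemhauser et al., 1978).

**Proposition 3.6.** *Assume standard margins, and let $m\in[d]$, $\eta\in(0,1)$ and $N=(3/\eta)^m$. Then every run satisfies $G_p\ge(1-\eta)\,m\,(1-e^{-p/N})$.*

**Proof.** The simplex on the first $m$ coordinates has an $\eta$-net with at most $N$ points. For every $u$, some point $b$ of the net gives $\|u\|-f_{V_p\vee b}(u)\ge(1-\eta)\sum_{i\le m}u_i$. Adding a vector never increases a distance. Hence the improvements $\mathcal E(V_p)-\mathcal E(V_p\vee b)$, summed over the net, amount to at least $(1-\eta)m-G_p$. So $G_{p+1}-G_p\ge((1-\eta)m-G_p)/N$, and the claim follows by iteration. ∎

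**Corollary 3.7.** *Let $P_d(\varepsilon)$ be the largest number of steps needed to reach $G_p\ge\varepsilon d$, taken over all $d$-variate max-stable distributions with standard margins and all runs. For fixed $\varepsilon\in(0,1)$ and all large $d$,*
$$2^{c\varepsilon^2d}\le P_d(\varepsilon)\le\Big\lceil\Big(\frac6{1-\varepsilon}\Big)^d\log\frac2{1-\varepsilon}\Big\rceil,\qquad c=2^{-51}.$$
*The lower bound holds however ties are broken. For $\varepsilon\le1/4$ we also have $P_d(\varepsilon)\le6^{\lceil4\varepsilon d\rceil}$.*

**Proof.** For the lower bound, apply Theorem 3.5 with $p=\lfloor2^{c\varepsilon^2d}\rfloor$. For the upper bounds, apply Proposition 3.6 with $(m,\eta)=(d,(1-\varepsilon)/2)$ and with $(m,\eta)=(\lceil4\varepsilon d\rceil,1/2)$. ∎

**Remark 3.8.** The slow progress requires approximations that exceed the data. Suppose that only $\xi\le u$ is admitted, which is a restricted PCA in the sense of Schlather and Reinbott. The error is then $\int\|u-\pi_V(u)\|\,S(du)$, and the $i$-th unit vector removes its $i$-th component. A forward procedure for this criterion therefore has error at most $d(1-1/d)^p$ under standard margins. This is the max-times analogue of the factorization from below of Belohlavek and Vychodil (2010).

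## 4 Example: a distribution built from a tree code

We prove Theorem 3.5 by forcing the forward PCA to visit all nodes of a large tree, level by level. Each level adds the same amount to the explained variation.

### 4.1 The model

Let $k=256$ and $\theta=2k$, and let $\mathbb F$ be the field with $k$ elements. Put $L=\lceil\log_kp\rceil$, so that $1\le L\le\log_2p$ and $k^L\ge d$. If $d<k^6L$, the theorem follows from $G_p\le d$. Otherwise choose a multiple $s$ of $k^3$ with
$$\tfrac12\sqrt{d/L}\le s\le\sqrt{d/L},$$
and put $\delta=\theta/s<1$.

Let $x$ be uniform on $\mathbb F^L$. Lemma A.1 provides labels $c_1(x),\dots,c_L(x)$, where $c_j$ depends only on $x_1,\dots,x_j$. The label $c_j(x)$ is uniform on a set $\Sigma_j$ of size $q_j\in\{k,k^2,k^3\}$. Two strings have different labels at the first position where they differ.

For each level $j$ and each $\sigma\in\Sigma_j$, reserve a *group* $T_{j,\sigma}$ of $s(1-1/q_j)$ coordinates. This uses
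$$d_0=\sum_js(q_j-1)\le k^3sL\le d$$
coordinates. The others are *noise coordinates*. We arrange them in pairs, with at most one left over.

The random set $I$ consists of all coordinates except the following.

- It omits the groups $T_{j,c_j(x)}$ for $j=1,\dots,L$.
- From each pair, independently of everything else, it omits the first or the second coordinate with probability $(1-\delta)/2$ each, and neither with probability $\delta$.

In the resulting set model, $1\le a_i\le2$ and $a(T_{j,\sigma})=s$. Level $j$ contributes $s(q_j-2)$ to $g_I([d])$. A pair contributes a non-negative amount with mean at most $4\delta$. Therefore
$$g_I([d])\ge254\,sL,\qquad\mathbb E\,g_I([d])\le d_0-sL+2\delta d+1.\tag{5}$$

For a string $v\in\mathbb F^m$ with $0\le m\le L$, put
$$C_v=[d]\setminus\bigcup_{j\le m}T_{j,c_j(v)} .$$
Different strings of the same length give different sets of equal weight, so these sets are not nested.

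A *stage* is a pair $(l,Q)$ with $-1\le l<L$ and $Q\subsetneq\mathbb F^{l+1}$. The strings of length at most $l$ and those in $Q$ are called *chosen*. The strings in $\mathbb F^{l+1}\setminus Q$ are called *open*. Put
$$\ell=l+1\{(x_1,\dots,x_{l+1})\in Q\}.$$
At the initial stage $(-1,\emptyset)$, nothing is chosen and the empty string is open.

### 4.2 Optimal sets

Define the convex, non-decreasing function
$$\Psi(t)=\begin{cases}\max(t,0),&t\le1,\\ e^{t-1},&t\ge1.\end{cases}$$
It satisfies $t\le\Psi(t)\le\min\{e^{t-1},\,e^{\theta t}/\theta\}$. For $B\subset[d]$ let
$$Y_B=\frac{g_I(B)-g_I([d])}s=\frac1s\sum_{i\notin B}a_i\big(1\{i\notin I\}-1\{i\in I\}\big).$$

**Lemma 4.1.** *At every stage, $\mathbb E\,\Psi(Y_B-\ell)\le k^{-l-1}$. Equality holds if and only if $B=C_v$ for an open string $v$.*

**Proof.** First assume that $B$ splits no group. Let $J$ be the set of levels at which $B$ omits exactly one group, say $T_{j,z_j}$. Write $Y_B=D+D'+N$, where

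- $D=\sum_{j\in J}\big(2\cdot1\{c_j(x)=z_j\}-1\big)$;
- $D'\le0$ comes from the levels with at least two omitted groups;
- $N$ comes from the noise coordinates and is independent of $x$.

*The noise.* A pair from which $B$ omits exactly one coordinate contributes $\pm w$ to $N$, where $w\le2/s$. Its factor in $\mathbb Ee^{\theta N}$ is $\cosh(\theta w)-\delta\sinh(\theta w)$. This is at most $1$, because $\tanh(\theta w/2)\le\theta/s=\delta$. All other contributions to $N$ are non-positive. Hence
$$\mathbb Ee^{\theta N}\le1,\qquad\kappa:=\mathbb Ee^N\le1 .$$
By the equality case of Jensen's inequality, $\kappa=1$ only if $N\equiv0$, that is, only if $B$ omits no noise coordinate.

For $y\in\mathbb Z$ put $\psi_y=k^{1-y}\,\mathbb E\Psi(y+N)$. The bounds on $\Psi$ give
$$\psi_y\le\kappa\,(e/k)^{y-1}\quad(y\ge1),\qquad\psi_y\le\tfrac12(ke^{-\theta})^{|y|}\quad(y\le0).$$
So $\sum_y\psi_y\le2$, and $\psi_y\le1/2$ for $y\ne1$. Since $D'\le0$ and $\ell\ge l$,
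$$k^{l+1}\,\mathbb E\Psi(Y_B-\ell)\le\sum_yk^{l+y}\,\mathbb P(D=l+y)\,\psi_y .\tag{6}$$
By Lemma A.2, the coefficient of $\psi_y$ is at most $1/8$, unless $z=(z_j)_{j\in J}$ is the label word of a string of length $l+y$. In that case the coefficient equals $1$.

*Case 1: $z$ is not the label word of a string of length $l+1$.* At most one coefficient is exceptional, and it has $y\ne1$. So (6) is at most $2/8+1/2<1$.

*Case 2: $z$ is the label word of some $v\in Q$.* On the event $\{D=l+1\}$ the string $x$ begins with $v$, so $\ell=l+1$. We may therefore replace $\psi_1$ in (6) by $\mathbb E\Psi(N)\le1/\theta$. The sum is then at most $1/\theta+2/8<1$.

*Case 3: $z$ is the label word of an open string $v$.* Now $D$ takes only the values $l+1,l-1,l-3,\dots$, so (6) is at most $\kappa+\sum_{y\le-1}\psi_y$. Let
$$\chi(t)=e^{\theta t}-1-\theta(e^t-1).$$
Then $\chi\ge0$ by Bernoulli's inequality, $\chi(t)\ge e^{\theta t}/2$ for $t\ge1$, and $\mathbb E\chi(N)\le\theta(1-\kappa)$. For $y\le-1$ we have $\Psi(y+t)=0$ unless $t>1$. Hence $\Psi(y+t)\le(2/\theta)e^{\theta y}\chi(t)$ for all $t$, and
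$$\sum_{y\le-1}\psi_y\le2k(1-\kappa)\sum_{n\ge1}(ke^{-\theta})^n\le\frac{1-\kappa}2 .$$
Thus (6) is at most $(1+\kappa)/2\le1$, and equality requires $N\equiv0$.

If $N\equiv0$, the left side of (6) equals $\mathbb E[\Psi(1+D')\mid x\text{ begins with }v]$. This is $1$ for $B=C_v$. Otherwise $B$ omits at least two groups at some level $j>l+1$. The $k$ values of $x_j$ give $k$ different labels, so $D'<0$ with positive conditional probability, and the inequality is strict.

*Split groups.* For general $B$, form a random set $\tilde B$ that agrees with $B$ on the noise coordinates. Let it omit each whole group independently, with probability equal to the fraction of that group omitted by $B$. For fixed $I$, the mean of $Y_{\tilde B}$ is $Y_B$. Jensen's inequality gives the bound. If $B$ splits a group, two possible values of $\tilde B$ are strictly nested. They cannot both be equality cases, so the bound is strict. ∎

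### 4.3 Optimal vectors

The PCA optimizes over all non-negative vectors, and each atom may scale the new vector differently and combine it with the old ones. The exponential branch of $\Psi$ serves to control this freedom.

**Proposition 4.2.** *At any stage, let $V$ be spanned by the vectors $a1_{C_v}$ with $v$ chosen. Then the minimizers of $\mathcal E(V\vee b)$ are exactly the positive multiples of the vectors $a1_{C_v}$ with $v$ open.*

**Proof.** Put $\varphi=g_I([d])+s\ell$ and $g_0=253\,sL$. By (5), $\varphi\ge g_0$. We first show that
$$g_I(U)\le\varphi\quad\text{whenever }U\supset C_v\text{ for a chosen }v.\tag{7}$$
Indeed, $Y_U$ is at most the number of levels $j\le|v|$ with $c_j(v)=c_j(x)$. If $x$ begins with $v$, this number is $|v|\le\ell$. Otherwise it is at most $|v|-1\le l$.

Let $\Gamma(b)$ be the best score available in $V\vee b$, minus $\varphi$. We have to maximize $\mathbb E\Gamma(b)$. For open $v$, consider the longest prefix of $x$ that is chosen or equal to $v$. The corresponding vector gives $\Gamma(a1_{C_v})\ge s\,1\{x\text{ begins with }v\}$, so
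$$\mathbb E\Gamma(a1_{C_v})\ge sk^{-l-1}.\tag{8}$$

Now let $b=a\beta$ be arbitrary. Put $B_t=\{\beta>t\}$ and $h(t)=(g_I(B_t)-\varphi)^+$. By (2) and (7), the elements of $V$ score at most $\varphi$. Every other element of $V\vee b$ has the form $a(\xi\vee\beta/\tau)$ with $a\xi\in V$ and $\tau>0$. The level set $\{\xi\vee\beta/\tau>t\}$ contains $B_{\tau t}$. It either equals $B_{\tau t}$ or contains some $C_v$ with $v$ chosen. By (2) and (7), the score exceeds $\varphi$ by at most
$$\frac1\tau\Big(\int_0^\tau h(t)\,dt-\int_\tau^\infty a(B_t)\,dt\Big).\tag{9}$$

Note that $h(t)=0$ whenever $a(B_t)\le g_0$. If $a(B_0)\le g_0$, then $\Gamma(b)\le0$, and $b$ is not optimal. Otherwise rescale $b$ so that $a(B_t)>g_0$ holds exactly for $t<1$. This scaling does not depend on $I$. With $H=\int_0^1h(t)\,dt$, we claim that
$$\Gamma(b)\le s\,\Psi(H/s).\tag{10}$$
Suppose that $H\le g_0$. Then (9) is at most $H/\tau\le H$ for $\tau\ge1$, and at most $(H-(1-\tau)g_0)/\tau\le H$ for $\tau<1$. So (10) follows from $\Psi(t)\ge t$. If $H>g_0$, then
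$$\Gamma(b)\le a([d])\le2d\le2k^L\le e^{253L-1}\le s\,\Psi(H/s).$$

Now (10), Jensen's inequality and Lemma 4.1 give
$$\mathbb E\Gamma(b)\le s\int_0^1\mathbb E\,\Psi(Y_{B_t}-\ell)\,dt\le sk^{-l-1}.$$
By (8), the stated vectors are optimal.

Conversely, let $b$ be optimal. By Lemma 4.1, for almost all $t<1$ the set $B_t$ equals some $C_v$ with $v$ open. The sets $B_t$ are nested, so $v$ does not depend on $t$, and $\min(\beta,1)=1_{C_v}$. If $x$ begins with $v$, then $h=s$ on $[0,1)$. Equality in (10) then requires (9) to reach $s$ for some $\tau$. This forces $\tau\le1$ and $\int_\tau^\infty a(B_t)\,dt=0$. Hence $\beta\le1$, and $\beta=1_{C_v}$. ∎

**Proof of Theorem 3.5.** By Proposition 4.2 and induction, every run begins with multiples of the vectors $a1_{C_v}$, $|v|\le L$, in order of non-decreasing length of $v$. These are more than $k^L\ge p$ vectors. Every non-empty union $U$ of the sets $C_v$ has $Y_U\le L$. By (2) and (5),
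$$G_p\le\mathbb E\,g_I([d])+sL\le k^3sL+\frac{2\theta d}s+1\le(k^3+4\theta+1)\sqrt{dL}\le2^{25}\sqrt{d\log_2p}.\qquad∎$$

## 5 Discussion

In a vector space, a sequential PCA ends because every step uses up a dimension. Over the max-times semiring, every reduced step uses up a support. The count $d$ thereby becomes $2^d-1$, although the rank of subsemimodules is unbounded.

A scree plot of the forward PCA gives no reliable information on the number of factors. In Section 4, $d$ vectors reconstruct the distribution exactly, while exponentially many optimally chosen forward vectors explain an arbitrarily small fraction. Remark 3.8 shows that approximating from below removes this effect.

Theorems 3.2 and 3.3 are exact in every dimension. The constant in Theorem 3.5 has not been optimized, and that theorem is informative only for very large $d$. For small $\varepsilon$, Corollary 3.7 places the exponential rate of $P_d(\varepsilon)$ between constant multiples of $\varepsilon^2$ and $\varepsilon$. We have not determined its true order. The actual length of the runs for logistic and Hüsler–Reiss distributions also remains open.

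## Appendix A. A combinatorial excursion: tree codes

Tree codes were introduced by Schulman (1996). The random Toeplitz construction in Lemma A.1 is known. It also goes back to Schulman; see Sukhavasi and Hassibi (2016) for such codes. We include the short proof. As before, $|\mathbb F|=k=256$, and all intervals consist of integers.

**Lemma A.1.** *There are non-zero linear maps $c_j:\mathbb F^j\to\mathbb F^3$, $j=1,\dots,L$, with the following property. If $x,x'\in\mathbb F^L$ first differ at position $i$, and $i\le n\le L$, then $c_j(x)=c_j(x')$ for fewer than half of the $j\in[i,n]$.*

**Proof.** Let $\gamma_0,\dots,\gamma_{L-1}$ be independent and uniform on $\mathbb F^3$, and put $c_j(x)=\sum_{i\le j}x_i\gamma_{j-i}$. By linearity and shift invariance, it suffices to consider strings $y\in\mathbb F^h$ with $y_1\ne0$ and to count the zeros among $c_1(y),\dots,c_h(y)$. These labels are independent and uniform, being an invertible triangular transform of $\gamma_0,\dots,\gamma_{h-1}$. At least half of them vanish with probability at most $2^hk^{-3h/2}$. Summing over $y$ and $h$ gives at most $\sum_{h\ge1}8^{-h}<1$. So a suitable choice exists. It has $\gamma_0\ne0$, by the case $h=1$. ∎

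A *word* is a family $z=(z_j)_{j\in J}$ in $\mathbb F^3$ with $J\subset[1,L]$. The *label word* of $v\in\mathbb F^m$ has $J=[1,m]$ and $z_j=c_j(v)$. For $x\in\mathbb F^L$ let
$$M(x)=\{j\in J:c_j(x)=z_j\},\qquad D(x)=2|M(x)|-|J| .$$
Thus $D$ counts matches minus mismatches.

**Lemma A.2.** *Let $x$ be uniform on $\mathbb F^L$ and $m\in\mathbb Z$. If $z$ is the label word of some $v\in\mathbb F^m$, then $D(x)=m$ holds exactly when $x$ begins with $v$. For every other word, $\mathbb P(D=m)\le k^{-m}/8$.*

**Proof.** The first assertion follows from Lemma A.1 with $n=i$.

For the second, we may assume that $\mathcal P=\{x:D(x)=m\}$ is non-empty. Each of its elements has $r=(|J|-m)/2$ mismatches and $m+r$ matches. Let $h$ be the length of the longest common prefix of $\mathcal P$, and let $t=|J\cap(h,L]|$. On $\mathcal P$, the set $M(x)$ takes at most $2^t$ values.

If $h<L$, two elements of $\mathcal P$ first differ at $h+1$. Their labels agree at all but at most $2r$ positions of $J$. So Lemma A.1 gives
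$$|J\cap(h,n]|\le2r+(n-h)/2,\qquad h<n\le L.\tag{11}$$

Fix one of the values $M$. Call a position $i$ *rigid* if at least half of some interval $[i,n]$ belongs to $M$, and let $R$ be the number of rigid positions. By Lemma A.1, two strings with match set $M$ cannot first differ at a rigid position. Such a string is therefore determined by its other letters, and
$$\mathbb P(M(x)=M)\le k^{-R}.$$

Every element of $M$ is rigid, so $R\ge m+r$. For a second bound, delete from $M\cap(h,L]$ its $2r$ smallest elements, or all of them if there are fewer. The remaining set $M'$ has $|M'|\ge t-3r$. By (11), it satisfies $|M'\cap(h,n]|\le(n-h)/2$ for all $n>h$.

Read the elements of $M'$ as closing brackets and the other positions of $(h,L]$ as opening brackets. Then every closing bracket has a partner. Exactly half of the interval from an opening bracket to its partner belongs to $M'$, so both ends are rigid. Therefore
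$$R\ge|M\cap[1,h]|+2|M'|\ge|M|-2r+|M'|\ge m+t-4r .$$

Put $\Delta=\max\{r,\,t-4r\}$. Then $R\ge m+\Delta$ and $t\le5\Delta$, so
$$\mathbb P(D=m)\le2^{5\Delta}k^{-m-\Delta}=8^{-\Delta}k^{-m}.$$
This proves the claim if $\Delta\ge1$. If $\Delta=0$, then $r=0$, $J\subset[1,h]$ and $m=|J|\le h$. The equality $h=m$ would make $z$ the label word of the common prefix, which is excluded. Hence $\mathbb P(D=m)\le k^{-h}\le k^{-m-1}$. ∎
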